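\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leg}{\mathscr{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\title{Trajectories from Finitely Many Moments:\\ Beyond the Legendre--Fourier Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments of degree at most $2d$ of a measure on a trajectory $\{(t,x(t))\colon t\in[0,1]\}\subset\R^{n+1}$ contain the first $2d$ Legendre--Fourier coefficients of $x$. If these coefficients decay like $\rho^{-j}$, they give $x$ to within about $\rho^{-2d}$. We prove that for almost every such trajectory the same moments give $x$ to within $\rho^{-(1-o(1))d^{n+1}/(n+1)!}$. The reconstruction is a linear least squares problem. It tolerates errors in the moments, and it certifies that every measure with these moments is concentrated near the computed trajectory. No method can improve the exponent $n+1$. For $n=1$ we also find the exact constant: among Lipschitz trajectories, the $N$ moments up to a given degree determine $x$ to within $\rho^{-(1+o(1))N}$. Superexponential accuracy persists for piecewise analytic trajectories with unknown jumps.

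\medskip\noindent
\emph{Key words:} moment problem; Legendre--Fourier series; Christoffel--Darboux polynomial; optimal recovery

\noindent
\emph{Mathematics Subject Classification:} 44A60; 42C10; 41A25; 41A46
\end{abstract}

\section{Introduction}

This paper is about how precisely finitely many moments of a measure locate its support, when that support is a curve. Lasserre~\cite{L} characterized the measures with Lebesgue marginal in $t$ that are carried by a trajectory $\{(t,x(t))\colon t\in[0,1]\}$. In his theorem the moments $\int t^jx(t)\,dt$ give the Legendre--Fourier coefficients of $x$, and the other moments serve only to check that the measure lies on a graph. The theorem requires all the moments exactly, and the paper ends by asking for conditions that use finitely many approximate ones.

We study the quantitative form of this question. Suppose that the moments of a measure on $[0,1]\times\R^n$ are given up to degree $2d$, with a tolerance $\beta$. We want to:
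\begin{itemize}\itemsep=0pt
\item certify from these data that the measure is close to a trajectory, and compute one;
\item find the accuracy to which the data determine the trajectory.
\end{itemize}

Henrion and Lasserre~\cite{HL} showed that the moments linear in $x$ suffice to recover all the others asymptotically. Marx, Pauwels, Weisser, Henrion and Lasserre~\cite{M} use the whole moment matrix and recover $x(t)$ by minimizing a Christoffel--Darboux polynomial. They prove the rates $d^{-1/2}$ for Lipschitz functions and $d^{-1/4}$ for functions of bounded variation. They observe much faster convergence, and conjecture better rates for special classes \cite[Remark~3]{M}; see also~\cite{HKL}. For analytic $x$ the Legendre--Fourier series converges like $e^{-cd}$, and such a rate can be restored for piecewise analytic $x$ with known jumps~\cite{GS}. We know of no earlier result showing that the nonlinear moments beat the geometric rate on these classes.

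{\bf Motivation.} The question arises when a nonlinear problem is relaxed to a linear problem on measures.

-- \emph{Optimal control.} The semidefinite relaxations of~\cite{LHPT} return approximate moments of an occupation measure, from which states and controls must be extracted. Their cost grows quickly with $d$, so one wants the smallest degree that suffices for a given accuracy. Controls often jump at unknown times.

-- \emph{Optimal transport.} A moment relaxation of the Kantorovich problem on an interval returns moments of a plan. One wants to know whether the plan is close to a map, and to which one.

{\bf Contribution.} The value at $s$ of the Legendre--Fourier sum of degree $d$ is the number $c$ in the best $L_2$ fit
\[
x(t)\approx c+(t-s)\,G(t),\qquad \deg G\le d-1 .
\]
We make one change, and let the slope depend on the state:
\begin{equation}\label{fit}
x(t)\approx c+(t-s)\,G(t,x(t)),\qquad \deg G\le d-1 .
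\end{equation}
This is still a linear least squares problem, and its data are the moments up to degree $2d$. Let $M_d=\binom{d+n+1}{n+1}$, and consider trajectories whose Legendre--Fourier coefficients are $O(\rho^{-j})$. For almost every one of them, in the sense of Definition~\ref{model}, we prove the following.
\begin{itemize}\itemsep=0pt
\item With exact moments, \eqref{fit} has uniform error at most $\rho^{-(1-o(1))M_d}$, and so does the minimizer of the Christoffel--Darboux polynomial. The residual certifies the same accuracy, in mean square, for every measure with these moments. Errors in the data contribute essentially $\sqrt\beta$ (Theorem~\ref{main}).
\item The order $d^{n+1}$ of the exponent is optimal. For $n=1$, the moments up to degree $d$ determine $x$ among Lipschitz trajectories to within exactly $\rho^{-(1+o(1))d^2/2}$ (Theorem~\ref{sharp}). Asymptotically, each nonlinear moment is worth one more Legendre--Fourier coefficient.
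\item Trajectories with unknown jumps are determined to within $\exp(-cd^{n+1})$ (Theorem~\ref{jumps}).
\end{itemize}
One cannot replace ``almost every'' by ``every'' (Proposition~\ref{baire}).

The main step is Proposition~\ref{key}. It says that the functions $G(t,x(t))$ with $\deg G\le d$ approximate \emph{every} function analytic in a smaller ellipse at the same rate as polynomials in $t$ of degree $M_d$. Restrictions of polynomials to analytic graphs have been studied mainly for their growth and their zeros; see Coman and Poletsky~\cite{CP} and Brudnyi~\cite{Br}. Our starting point is a lower bound for a determinant attached to a random series, an idea due to Comte and Yomdin \cite[Section~4]{CY}, who used it to count zeros. Such a bound controls all but $o(M_d)$ directions. We recover the missing directions by multiplication, in an induction on shrinking ellipses of the kind used in KAM theory.

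\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

Points of $[0,1]\times\R^n$ are written $(t,y)$. Let $V_d$ be the space of real polynomials in $(t,y)$ of degree at most $d$. Its dimension is $M_d\ge d^2/2$. For $P\in V_d$, let $\p$ be its vector of monomial coefficients and $|P|$ the $\ell^1$ norm of $\p$, so that $|PQ|\le|P||Q|$. The moment matrix $\bH_d(\nu)$ of a measure $\nu$ is defined by $\p^T\bH_d(\nu)\p=\int P^2d\nu$. For a trajectory $x\colon[0,1]\to\R^n$ put
\[
d\mu_x=\delta_{x(t)}\,dt,\qquad P[x](t)=P(t,x(t)).
\]
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $[0,1]$, and $\Leg_j$ for the orthonormal Legendre polynomials on $[0,1]$.

\begin{Definition}\label{model}
Fix $\rho>1$, $h>0$, points $0=\tau_0<\dots<\tau_q=1$, and a bounded real array $(\xi^\circ_{kij})$, where $1\le k\le q$, $1\le i\le n$ and $j\ge0$. On the $k$th piece $[\tau_{k-1},\tau_k)$, the last piece being closed, let
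\[
x_i(t)=\sum_{j\ge0}\xi_{kij}\,\rho^{-j}\,\Leg_j\Big(\frac{t-\tau_{k-1}}{\tau_k-\tau_{k-1}}\Big).
\]
We call the $\xi_{kij}$ the \emph{coordinates} of $x$. \emph{Almost every $x$} refers to independent coordinates, each uniform on $[\xi^\circ_{kij}-h,\xi^\circ_{kij}+h]$.
\end{Definition}

Every analytic or piecewise analytic trajectory is the centre of such a family for some $\rho$, and $h$ may be arbitrarily small. The main case is $q=1$.

Constants $C,c>0$ may change from line to line. They may depend on the data of Definition~\ref{model}, on $x$ and on fixed parameters, but never on $d$, on $\beta$ or on a point of $[0,1]$.

Let $\phi_k$ be the increasing affine map from $[\tau_{k-1},\tau_k]$ onto $[-1,1]$, and let $T_j$ be the Chebyshev polynomials. Let $T_{kj}$ equal $T_j\circ\phi_k$ on the $k$th piece and $0$ elsewhere. For $u=\sum u_{kj}T_{kj}$ and $r\ge1$ define
\[
\|u\|_{[r]}=\sum_{k,j}|u_{kj}|r^j,\qquad \pi_Lu=\sum_k\sum_{j<L}u_{kj}T_{kj},
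\]
and let $\PP_L$ be the range of $\pi_L$. Since $2T_iT_j=T_{i+j}+T_{|i-j|}$, these norms are submultiplicative. They dominate $\|\cdot\|_\infty$, and
\begin{equation}\label{tail}
\|u-\pi_Lu\|_{[r']}\le(r'/r)^L\|u\|_{[r]},\qquad 1\le r'\le r.
\end{equation}
Let $\El_k(r)$ be the closed region bounded by the ellipse $\phi_k^{-1}\{(w+w^{-1})/2\colon|w|=r\}$. If the $k$th piece of $u$ is holomorphic and bounded by $B$ on $\El_k(r)$, then $|u_{kj}|\le2Br^{-j}$.

The classical Legendre polynomial of degree $j$ is a convex combination of $T_0,\dots,T_j$. Hence $\|x_i\|_{[r]}\le C\sum_j\sqrt{2j+1}\,(r/\rho)^j$. Put $\rho_d=\rho e^{-1/M_d}$. For $P\in V_d$ and $d\ge1$ it follows that
\begin{equation}\label{growth}
\|P[x]\|_{[r]}\le C^d|P|\quad(r<\rho\text{ fixed}),\qquad
\|P[x]\|_{[\rho_d]}\le d^{Cd}|P|\quad(d\text{ large}).
\end{equation}
Both bounds are uniform over complex coordinates bounded by a fixed constant. Finally, set
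\[
L_d=\begin{cases}M_d,&q=1,\\ \lfloor d/(n+q)\rfloor^{n+1},&q\ge2,\end{cases}
\qquad\qquad \kappa_d=\big\lceil M_d^{4/5}\big\rceil .
\]
Then $L_{d+1}/L_d\to1$, and $cM_d\le L_d\le M_d$ for large $d$.

\subsection{Some preliminary results}

We use three known facts about a real polynomial $F\ne0$ of degree at most $D$ in $N$ variables.
\begin{enumerate}\itemsep=0pt
\item[(F1)] If $|F|\le1$ on $[-1,1]^N$, then $|F|\le(10R)^D$ on the complex polydisc of radius $R\ge1$. This follows by applying the Bernstein--Walsh inequality first on real lines through $0$, and then to $v\mapsto F(\operatorname{Re}\zeta+v\operatorname{Im}\zeta)$.
\item[(F2)] (Brudnyi and Ganzburg~\cite{BG}.) In a cube $\mathcal C$, the set where $|F|\le\eps^D\max_{\mathcal C}|F|$ has relative volume at most $4N\eps$.
\item[(F3)] (Basu and Lerario \cite[Theorem~1.1]{BL}.) In a ball of radius $a$, the points within distance $\eps$ of $\{F=0\}$ have relative volume at most $16eND\eps/a$, provided $\eps\le a/((4D+1)N)$.
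\end{enumerate}

The first lemma says that most of $\PP_{L_d}$ is reached by polynomials of degree $d$ with moderate coefficients.

\begin{Lemma}\label{bulk}
For almost every $x$ and all large $d$, there is a subspace $U\subset\PP_{L_d}$ of codimension at most $\kappa_d$ with the following property. Every $b\in U$ equals $\pi_{L_d}Q[x]$ for some $Q\in V_d$ with $|Q|\le e^{\kappa_d}\|b\|_{[\rho]}$.
\end{Lemma}

\begin{proof}
Write $L,M,\kappa$ for $L_d,M_d,\kappa_d$, and put $a_k=(\tau_k-\tau_{k-1})/4$. All constants in this proof are deterministic.

\emph{Step 1: a formal determinant.} There are vectors $Y_1,\dots,Y_q$ of power series for which the map
\[
V_d\to\big(\R[t]/(t^L)\big)^q,\qquad P\mapsto\big(P(t,Y_k(t))\big)_k,
\]
is onto. If $q=1$, take $Y_{1i}=e^{\lambda_it}$ with rationally independent $\lambda_i$. The monomials then become a basis of solutions of a linear differential equation of order $M$ with constant coefficients. They are therefore independent modulo $t^M$.

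If $q\ge2$, let $m=\lfloor d/(n+q)\rfloor$, and take $Y_{k1}=k+t^m$ and $Y_{ki}=t^{m^i}$ for $i\ge2$. Since $y_1-t^m$ equals $k$ along $Y_k$, some polynomial of degree $(q-1)m$ equals $1$ along $Y_k$ and $0$ along the other $Y_l$. If $j<m^{n+1}$ has digits $j_0,\dots,j_n$ in base $m$, then $t^{j_0}(y_1-k)^{j_1}y_2^{j_2}\cdots y_n^{j_n}$ equals $t^j$ along $Y_k$. The product of these two polynomials has degree at most $d$, so the map is onto.

Now let $c_{kil}$, $0\le l<L$, be indeterminates, and give $c_{kil}$ the weight $l$. Form the matrix with rows $(k,j)$, $j<L$, and columns $\alpha=(\alpha_0,\dots,\alpha_n)$, $|\alpha|\le d$, whose entry is the coefficient of $w^j$ in
\begin{equation}\label{taylor}
(a_kw)^{\alpha_0}\prod_{i=1}^n\Big(\sum_{l<L}c_{kil}w^l\Big)^{\alpha_i}.
\end{equation}
By the above we can fix $qL$ columns whose minor $\Delta^0(c)$ is not identically zero.

As a polynomial in $(a,c)$, this minor has integer coefficients. In each of its monomials, the exponent of $a_k$ and the total weight of the variables with first index $k$ add up to $L(L-1)/2$. So the monomial in $c$ determines the monomial in $a$. The latter has degree $A_0\le dM$, where $A_0$ is the sum of $\alpha_0$ over the chosen columns. Put $W=qL(L-1)/2$. For our fixed numbers $a_k$, the polynomial $\Delta^0(c)$ is thus homogeneous of weight $W-A_0$, and it has a coefficient of modulus at least $(\min_ka_k)^{dM}$.

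\emph{Step 2: one good trajectory.} Let $\bA(x)$ be the square matrix, with the same rows and the chosen columns, whose entry is $\rho^j$ times the coefficient of $T_{kj}$ in $t^{\alpha_0}\prod_ix_i^{\alpha_i}$. By~\eqref{growth} its entries are at most $d^{Cd}$.

On the $k$th piece write $\phi_k(t)=(w+w^{-1})/2$, so that $t=\frac12(\tau_{k-1}+\tau_k)+a_k(w+w^{-1})$. Take
\[
x_i=c_{ki0}+\sum_{1\le l<L}c_{kil}\,(w^l+w^{-l}).
\]
The coefficient of $w^j$ in $t^{\alpha_0}\prod_ix_i^{\alpha_i}$ contains only monomials of weight at least $j-\alpha_0$. Its part of weight $j-\alpha_0$ is the coefficient of $w^j$ in~\eqref{taylor}. Hence the part of $\det\bA$ of lowest weight is $2^{q(L-1)}\rho^W\Delta^0(c)$.

By Cauchy's inequality on the torus $|c_{kil}|=\rho^{-l}$, we have $|\det\bA|\ge e^{-CdM}$ at some point of this torus. The corresponding complex trajectory has coordinates $\xi^*$ that vanish for $j\ge L$ and satisfy $|\xi^*_{kij}|\le2\sum_{l\ge j}\rho^{j-l}\le C$.

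\emph{Step 3: almost every trajectory.} Condition on the coordinates with $j\ge M^2$. Then $\det\bA$ is a polynomial $F$ of degree at most $D=dM$ in the remaining $N=qnM^2$ coordinates. Appending the frozen coordinates to $\xi^*$ changes each entry of $\bA$ by at most $C^dM\rho^{M-M^2}$. It therefore changes the determinant by at most $d^{CdM}\rho^{M-M^2}$. Since $M\ge d^2/2$, this is negligible, and $|F(\xi^*)|\ge e^{-CdM}$ for large $d$.

By (F1), the maximum of $|F|$ on the cube from which the coordinates are drawn is at least $e^{-CdM}$. By (F2) with $\eps=1/(4Nd^2)$,
\begin{equation}\label{det}
|\det\bA(x)|\ge d^{-CdM}
\end{equation}
with probability at least $1-d^{-2}$. By the Borel--Cantelli lemma, almost surely \eqref{det} holds for all large $d$.

\emph{Step 4: singular values.} All singular values of $\bA(x)$ are at most $d^{Cd}$. By~\eqref{det}, the number of them below $e^{-\kappa/2}$ is at most $CdM(\log d)/\kappa$. This is at most $\kappa$ for large $d$, because $dM=O(M^{3/2})$. Let $U$ consist of the $b\in\PP_L$ for which $(\rho^jb_{kj})$ lies in the span of the other left singular vectors. For $b\in U$, the solution of $\bA(x)\mathbf q=(\rho^jb_{kj})$ is the coefficient vector of a polynomial $Q$ with $\pi_LQ[x]=b$ and $|Q|\le\sqrt M\,e^{\kappa/2}\|b\|_{[\rho]}$.
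\end{proof}

Nothing is known about the position of $U$, and the functions we need could lie in the missing directions. The next lemma shows that multiplication by polynomials of low degree restores these directions, whatever $U$ is.

\begin{Lemma}\label{fill}
Let $\kappa\ge1$, $L\ge3\kappa$, $\ell=L-\kappa$ and $1\le r\le\rho$. Let $U\subset\PP_L$ have codimension at most $\kappa$. Then every $u\in\PP_\ell$ can be written as
\[
u=p+\pi_\ell\sum_{k=1}^q\sum_{i=0}^{\kappa}T_{ki}\,b_{ki},\qquad p\in\PP_{2\kappa},\quad b_{ki}\in U,
\]
with $\|p\|_{[r]}+\sum\|b_{ki}\|_{[r]}\le(4\rho L)^{2\kappa}\|u\|_{[r]}$.
\end{Lemma}

\begin{proof}
Intersecting $U$ with the functions supported on one piece reduces the lemma to $q=1$, so we drop the index $k$. We argue by duality. Let $\lambda$ be a linear form on $\PP_\ell$ such that
\[
|\lambda(p)|\le\|p\|_{[r]}\quad(p\in\PP_{2\kappa}),\qquad
|\lambda(\pi_\ell(T_ib))|\le\|b\|_{[r]}\quad(b\in U,\ 0\le i\le\kappa).
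\]
Put $\lambda_j=\lambda(\pi_\ell T_j)$, which vanishes for $j\ge\ell$. It suffices to prove that $|\lambda_j|\le(4\rho L)^{2\kappa}r^j$.

By the Hahn--Banach theorem, each form $b\mapsto\lambda(\pi_\ell(T_ib))$ on $\PP_L$ is the sum of a form of norm at most $1$ and a form $\chi_i$ that vanishes on $U$. The $\kappa+1$ forms $\chi_i$ are linearly dependent, say $\sum a_i\chi_i=0$ with $\sum|a_i|=1$. Testing on $T_j$ gives
\begin{equation}\label{rec}
\Big|\sum_{i=0}^\kappa\frac{a_i}2\,(\lambda_{j+i}+\lambda_{j-i})\Big|\le r^j
\end{equation}
for $\kappa\le j<L$. For $j\ge L$ the left side is zero. Define
\[
Y(z)=\sum_j\lambda_jr^{-j}z^j,\qquad R(z)=z^\kappa\sum_{i=0}^\kappa\frac{a_i}2\,\big(r^iz^{-i}+r^{-i}z^i\big).
\]
The $\ell^1$ norm of the coefficients of $R$ lies between $1$ and $r^\kappa$. By~\eqref{rec}, the coefficients of $RY$ of index at least $2\kappa$ have modulus at most $1$. The others involve only $\lambda_0,\dots,\lambda_{2\kappa-1}$, and so have modulus at most $r^\kappa$.

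It remains to divide by $R$. Write $|Z|_{\max}$ for the largest modulus of a coefficient of a polynomial $Z$. If $\deg Z<2L$ and $\zeta\in\mathbb C$, then
\[
\max(1,|\zeta|)\,|Z|_{\max}\le2L\,|(z-\zeta)Z|_{\max}.
\]
To see this, solve for the coefficients of $Z$ from the top if $|\zeta|\le1$, and from the bottom otherwise. Now write $R=R_0\prod(z-\zeta_m)$, with at most $2\kappa$ factors. Expanding this product shows that $4^\kappa|R_0|\prod\max(1,|\zeta_m|)\ge1$. Removing the factors one at a time gives $|Y|_{\max}\le4^\kappa(2L)^{2\kappa}r^\kappa$, as required.
\end{proof}

\begin{Definition}
A radius $r\in(1,\rho)$ is \emph{admissible} for $x$ if every $T_{kj}$ is a limit in $\|\cdot\|_{[r]}$ of functions $P[x]$, with $P$ a polynomial.
\end{Definition}

\begin{Lemma}\label{runge}
If $q=1$, every $r\in(1,\rho)$ is admissible. If $q\ge2$, then for almost every $x$ all $r$ close enough to $1$ are admissible.
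\end{Lemma}

\begin{proof}
For $q=1$ the $T_{kj}$ are polynomials in $t$. For $q\ge2$, almost surely all jumps of $x$ are nonzero, so the closures of its $q$ arcs are disjoint. By the Weierstrass theorem there is a polynomial $P$ with $\|P[x]-T_{k0}\|_\infty<1/8$. By continuity, the pieces of $P[x]-T_{k0}$ are bounded by $1/4$ on the ellipses $\El_l(r_1)$, for some $r_1>1$. The iterates of $z\mapsto3z^2-2z^3$ converge uniformly to $0$ on $|z|\le1/4$ and to $1$ on $|z-1|\le1/4$. Composing them with $P$ approximates $T_{k0}$ in $\|\cdot\|_{[r]}$ for every $r<r_1$. Multiplying by $T_j\circ\phi_k$ gives $T_{kj}$.
\end{proof}

\begin{Proposition}\label{key}
For almost every $x$ the following holds. Let $r$ be admissible and $0<\theta<\log r/\log\rho$. There is $C$ such that, for all $d\ge0$, all $\beta\in(0,1]$ and all $u$ with $\|u\|_{[r]}<\infty$, some $G\in V_d$ satisfies
\begin{equation}\label{keyest}
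\|G[x]-u\|_\infty+\sqrt\beta\,|G|\le C\big(\sqrt\beta+\rho^{-L_d}\big)^\theta\,\|u\|_{[r]}.
\end{equation}
\end{Proposition}

\begin{proof}
Let $x$ satisfy the conclusion of Lemma~\ref{bulk}, and fix $r_*\in(1,r)$. Put
\[
d'=\lfloor d^{9/10}\rfloor,\qquad \ell_d=L_{d-d'}-\kappa_d,\qquad E_d=\exp\big(M_d^{5/6}\big).
\]
Note that $\ell_d/L_d\to1$. Let $d_0$ be large. For $d\ge d_0$ define $r_d=r$ if $d'<d_0$, and $r_d=r_{d'}\exp(-d^{-1/20})$ otherwise. Since $d'\le d/2$, we have $r_d\ge r\exp(-Cd_0^{-1/20})\ge r_*$.

We shall find an integer $d_*$ and numbers $B_d$ for which the following holds for all $d\ge d_0$.
\begin{quote}
$(\mathrm I_d)$\quad Every $u\in\PP_{\ell_d}$ equals $\pi_{\ell_d}P[x]$ for some $P\in V_{d+d_*}$ with
$\|P[x]\|_{[r_d]}\le E_d\|u\|_{[r_d]}$ and $|P|\le B_d\|u\|_{[r_d]}$.
\end{quote}
The proof is by induction on $d$. None of the conditions on the size of $d_0$ involves $d_*$ or the $B_d$.

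\emph{Step 1: multipliers.} We find $A_{ki}\in V_{d'+d_*}$, for $i<2\kappa_d$, and a number $B'_d$ such that
\begin{equation}\label{mult}
\|A_{ki}[x]-T_{ki}\|_{[r_d]}\le1/E_d,\qquad |A_{ki}|\le B'_d.
\end{equation}
Only finitely many $d$ have $d'<d_0$. For these, the $A_{ki}$ exist because $r$ is admissible, and this fixes $d_*$.

For the other $d$ we have $\ell_{d'}\ge cM_d^{9/10}\ge2\kappa_d$, so we may apply $(\mathrm I_{d'})$ to $u=T_{ki}$. By~\eqref{tail}, the error in $\|\cdot\|_{[r_d]}$ is at most
\[
\exp\big(-d^{-1/20}\ell_{d'}\big)\,E_{d'}\,\rho^{2\kappa_d}.
\]
This is at most $1/E_d$, because $d^{-1/20}\ell_{d'}\ge cM_d^{7/8}$. We can take $B_d'=\rho^{2\kappa_d}B_{d'}$.

\emph{Step 2: proof of $(\mathrm I_d)$.} Write $L=L_{d-d'}$, $\kappa=\kappa_d$ and $\ell=\ell_d$. Let $U\subset\PP_L$ be given by Lemma~\ref{bulk} in degree $d-d'$. Let $u\in\PP_\ell$ with $\|u\|_{[r_d]}=1$, and decompose it by Lemma~\ref{fill} with radius $r_d$. Each $b_{ki}$ equals $\pi_LQ_{ki}[x]$, where $Q_{ki}\in V_{d-d'}$ and
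\[
|Q_{ki}|\le e^\kappa(\rho/r_d)^L\|b_{ki}\|_{[r_d]}.
\]
By \eqref{tail} and~\eqref{growth}, and since $d\log d=o(\kappa)$,
\[
\|Q_{ki}[x]\|_{[r_d]}\le\|b_{ki}\|_{[r_d]}+(r_d/\rho_d)^Ld^{Cd}|Q_{ki}|\le e^{2\kappa}\|b_{ki}\|_{[r_d]}.
\]
Write $p=\sum p_{ki}T_{ki}$, and define
\[
P=\sum p_{ki}A_{ki}+\sum A_{ki}Q_{ki}\in V_{d+d_*},\qquad v=p+\sum T_{ki}\,Q_{ki}[x].
\]
For $i\le\kappa$, the product $T_{ki}(Q_{ki}[x]-b_{ki})$ has no terms of index below $L-\kappa$. Hence $\pi_\ell v=u$. Put $F_d=(4e\rho L)^{2\kappa}$, so that $\log F_d=o(\log E_d)$. Then $\|v\|_{[r_d]}\le\rho^\kappa F_d$, and \eqref{mult} gives $\|P[x]-v\|_{[r_d]}\le F_d/E_d\le1/2$. Thus
\[
\|u-\pi_\ell P[x]\|_{[r_d]}\le\tfrac12,\qquad
\|P[x]\|_{[r_d]}\le\tfrac12E_d,\qquad
|P|\le\tfrac12E_dB'_d(\rho/r_*)^{L_d}.
\]
Apply the same construction to $u-\pi_\ell P[x]$, repeat, and sum the resulting series. This proves $(\mathrm I_d)$ with $B_d=E_dB'_d(\rho/r_*)^{L_d}$.

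When $d'\ge d_0$ we obtain
\[
\log B_d\le\log B_{d'}+L_d\log(\rho/r_*)+2M_d^{5/6}.
\]
Since $M_{d'}\le M_d/2$, this gives $\log B_d\le CM_d$. Using this bound for $B_{d'}$ then gives $\log B_d\le L_d\log(\rho/r_*)+o(L_d)$.

\emph{Step 3: conclusion.} Let $\|u\|_{[r]}\le1$, and apply $(\mathrm I_d)$ to $\pi_{\ell_d}u$. By~\eqref{tail} we have $\|P[x]-u\|_\infty\le r_*^{-\ell_d}(E_d+1)$. The radius $r_*$ can be taken arbitrarily close to $r$. So for each $\eps>0$ there is $C$ such that, for every $m\ge0$, some $G\in V_m$ satisfies
\[
\|G[x]-u\|_\infty\le Ce^{\eps L_m}r^{-L_m},\qquad |G|\le Ce^{\eps L_m}(\rho/r)^{L_m}.
\]
(For small $m$ take $G=0$.)

Given $d$ and $\beta$, let $m\le d$ be the largest integer with $\rho^{-L_m}\ge\sqrt\beta$. If there is none, $G=0$ satisfies~\eqref{keyest}. Otherwise the left side of~\eqref{keyest} is at most $Ce^{\eps L_m}r^{-L_m}$. For small $\eps$ this is at most $C\rho^{-\theta L_{m+1}}$. Finally, $\rho^{-L_{m+1}}\le\sqrt\beta+\rho^{-L_d}$ by the choice of $m$.
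\end{proof}

\begin{Lemma}\label{nik}
For all $d\ge1$, $\beta\in(0,1]$ and $P\in V_d$,
\[
\|P[x]\|_\infty\le C\big(d+\log\tfrac1\beta\big)\big(\|P[x]\|^2+\beta\,\p^T\p\big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
By \eqref{tail} and \eqref{growth}, there is $N\le C(d+\log\frac1\beta)$ with $\|P[x]-\pi_NP[x]\|_\infty^2\le\beta\,\p^T\p$. On $\PP_N$ we have $\|\cdot\|_\infty\le CN\|\cdot\|$, since $\sum_{j<N}\Leg_j^2\le N^2$ on $[0,1]$. The two estimates give the lemma.
\end{proof}

\section{Main result}

The data are a symmetric matrix $\bH$ of size $M_d$, with $d\ge1$, and a tolerance $\beta\in(0,1]$. The matrix need not be a moment matrix. A probability measure $\nu$ on $[0,1]\times\R^n$ is \emph{compatible} with the data if $\bH_d(\nu)-\bH$ has operator norm at most $\beta$. In that case $\bH_\beta=\bH+2\beta\bI$ satisfies
\begin{equation}\label{order}
\bH_d(\nu)+\beta\bI\preceq\bH_\beta\preceq\bH_d(\nu)+3\beta\bI .
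\end{equation}
We may therefore assume that $\bH_\beta$ is positive definite. Put $\|P\|_{\bH}^2=\p^T\bH_\beta\,\p$ and
\[
K(t,y)=\max_{0\ne P\in V_d}\frac{P(t,y)^2}{\|P\|_{\bH}^2}.
\]
This is the regularized Christoffel--Darboux polynomial of~\cite{M}, except that we use the monomial basis and allow a much smaller regularization. As usual, every compatible $\nu$ satisfies
\begin{equation}\label{trace}
\int K\,d\nu=\operatorname{tr}\big(\bH_\beta^{-1}\bH_d(\nu)\big)\le M_d.
\end{equation}

The precise form of~\eqref{fit} is the following. For $s\in[0,1]$ and $1\le i\le n$, let
\begin{equation}\label{ls}
\sigma_i(s)=\min\big\{\|y_i-c-(t-s)G\|_{\bH}\colon c\in\R,\ G\in V_{d-1}\big\}.
\end{equation}
The minimizer is unique, and we call its first component $\hat x_i(s)$. By the normal equations, $\hat x_i$ and $\sigma_i^2$ are rational functions of $s$ without poles on $[0,1]$. Put $\sigma^2=\max_s\sum_i\sigma_i(s)^2$. Both $\hat x$ and $\sigma$ are computed from the data alone.

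\begin{Theorem}\label{main}\
\begin{enumerate}\itemsep=0pt
\item[$(a)$] Every compatible measure $\nu$ satisfies $\int|y-\hat x(t)|^2\,d\nu\le M_d\,\sigma^2$.
\item[$(b)$] Let $q=1$. For almost every $x$ and every $\theta\in(0,1)$ there is $C$ with the following property. Let $(d,\beta,\bH)$ be any data with which $\mu_x$ is compatible, and put $\omega=\sqrt\beta+\rho^{-M_d}$. Then
\begin{equation}\label{rate}
\sigma\le C\omega^\theta,\qquad \|\hat x-x\|_\infty\le C\big(d+\log\tfrac1\beta\big)\omega^\theta .
\end{equation}
The second bound also holds if $\hat x(t)$ is replaced by any minimizer of $K(t,\cdot)$. Moreover, every compatible $\nu$ satisfies
\begin{equation}\label{conc}
\int|y-x(t)|^2\,d\nu\le CM_d\,\omega^{2\theta}.
\end{equation}
\end{enumerate}
\end{Theorem}

With exact moments one may take $\beta=\exp(-M_d^2)$, without knowing $\rho$. The error is then at most $\rho^{-(1-o(1))M_d}$.

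\begin{proof}
$(a)$ On the hyperplane $t=s$, the optimal polynomial in~\eqref{ls} equals $y_i-\hat x_i(s)$. Hence
\begin{equation}\label{point}
|y_i-\hat x_i(s)|\le\sigma_i(s)\,K(s,y)^{1/2}.
\end{equation}
Square, sum over $i$, and use~\eqref{trace}.

$(b)$ Choose $\theta'\in(\theta,1)$ and $r\in(\rho^{\theta'},\rho)$. The radius $r$ is admissible by Lemma~\ref{runge}. Consider
\[
u(t)=\frac{x_i(t)-x_i(s)}{t-s}.
\]
For fixed $r_1\in(r,\rho)$ this function is holomorphic on $\El_1(r_1)$. By the maximum principle it is bounded there uniformly in $s$. So $\|u\|_{[r]}\le C$. Let $G\in V_{d-1}$ be given by Proposition~\ref{key} with exponent $\theta'$, and put
\[
P_s=y_i-x_i(s)-(t-s)G.
\]
Then $P_s[x]=(t-s)(u-G[x])$ and $|P_s|\le C+2|G|$. Since $M_{d-1}/M_d\to1$, we get
\begin{equation}\label{Ps}
P_s(s,y)=y_i-x_i(s),\qquad \|P_s[x]\|_\infty+\sqrt\beta\,|P_s|\le C\omega^\theta .
\end{equation}
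By~\eqref{order} for $\mu_x$, we have $\|P_s\|_{\bH}\le C\omega^\theta$. This proves the bound on $\sigma$, and it also gives
\begin{equation}\label{sep}
|y-x(s)|\le C\omega^\theta K(s,y)^{1/2},\qquad (s,y)\in[0,1]\times\R^n .
\end{equation}
With~\eqref{trace} this yields~\eqref{conc}. Next, Lemma~\ref{nik} and~\eqref{order} give
\begin{equation}\label{ongraph}
K(s,x(s))^{1/2}\le C\big(d+\log\tfrac1\beta\big).
\end{equation}
Taking $y=x(s)$ in~\eqref{point} proves the second bound in~\eqref{rate}. If $y$ minimizes $K(s,\cdot)$, then $K(s,y)\le K(s,x(s))$, and the same bound follows from~\eqref{sep}.
\end{proof}

\begin{Remark}
For every analytic $x$, one may take for $G$ a truncated Chebyshev series of $u$. This gives $\sigma\le C(\sqrt\beta+e^{-d})^c$. So the certificate in part $(a)$ is at least geometrically accurate for every analytic trajectory, when the data are precise enough. The term $\sqrt\beta$ cannot be avoided. Indeed, for $a\in\R^n$ with $|a|\le1$, the moment matrices of $\mu_x$ and $\frac12(\mu_{x+a}+\mu_{x-a})$ differ by at most $C^d|a|^2$.
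\end{Remark}

We next ask what any method could achieve. Let $q=1$, and fix $\Lambda$ larger than the Lipschitz constant of $x$. Let $\mathcal R_d(x)$ be the supremum of $\|g-x\|$ over all $\Lambda$-Lipschitz trajectories $g$ such that $\mu_g$ and $\mu_x$ have the same moments up to degree $d$. The degree here is $d$ rather than $2d$, so there are $M_d$ moments.

\begin{Theorem}\label{sharp}
For almost every $x$, as $d\to\infty$:
\begin{enumerate}\itemsep=0pt
\item[$(a)$] $\mathcal R_d(x)\ge\rho^{-(1+o(1))M_d/n}$;
\item[$(b)$] if $n=1$, then $\mathcal R_d(x)=\rho^{-(1+o(1))M_d}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $M=M_d$.

$(a)$ Let $J=\lfloor M/n\rfloor$, and condition on the coordinates with $j>J$. There remain $N=n(J+1)>M$ coordinates $\xi$. The moments form a polynomial map $\Psi\colon\R^N\to\R^M$ of degree at most $d$. Let $F$ be a minor of its Jacobian matrix of the largest size for which $F\not\equiv0$. Then $\deg F\le dM$.

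Put $\eps=M^{-5}$. Apply (F3) to balls of radius $h/N$, and integrate over all centres in the cube of half-width $h(1+1/N)$ around $\xi^\circ$. The volume of this cube is at most $e$ times that of the original one. So $\xi$ lies within distance $\eps$ of $\{F=0\}$ with probability at most $CN^2dM\eps$, where $C$ is deterministic. This is summable in $d$. Hence almost surely, for large $d$, $F$ has no zero in the closed ball of radius $\eps$ around $\xi$.

On this ball the Jacobian matrix has constant rank less than $N$. Its kernel contains a smooth vector field one of whose components, chosen outside the columns of $F$, equals $1$. The integral curve through $\xi$ stays in a fibre of $\Psi$ and reaches the boundary of the ball. We obtain a trajectory $g$ with the same moments as $x$ and with $\|g-x\|\ge\eps\rho^{-J}$. The Lipschitz constant of $g-x$ is at most $C\eps$, so $g$ is $\Lambda$-Lipschitz for large $d$.

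$(b)$ Only the upper bound remains. Let $g$ be as in the definition of $\mathcal R_d(x)$, and put $v=g-x$. Apply~\eqref{conc} to $\nu=\mu_g$ in degree $\lfloor d/2\rfloor$, with exact data and $\beta$ small. For large $d$ this gives $\|v\|\le\rho^{-M/5}$. Since $v$ is $2\Lambda$-Lipschitz,
\begin{equation}\label{rough}
\|v\|_\infty\le C\|v\|^{2/3}\le\rho^{-M/8}.
\end{equation}
We improve this with a polynomial $Q\in V_{d-1}$ that nearly vanishes on the trajectory and has positive $y$-derivative along it.

Fix $a\in(0,1/3)$ and $\eps>0$ with $8\eps<a^2\log\rho$. Put $d_2=\lfloor ad\rfloor$ and $d_1=d-1-d_2$, so that $M_{d_1}\sim(1-a)^2M$ and $M_{d_2}\sim a^2M$. Let $d$ be large. Use~\eqref{Ps} in degree $d_1$, with $\sqrt\beta=\rho^{-M_{d_1}}$ and $\theta$ close to $1$. We get $P_s\in V_{d_1}$ with
\[
P_s(s,y)=y-x(s),\qquad |P_s|\le e^{\eps M},\qquad \|P_s[x]\|_\infty\le e^{\eps M}\rho^{-M_{d_1}}.
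\]
Let $f_s=(\partial_yP_s)[x]$, so that $f_s(s)=1$. By~\eqref{growth}, $\|f_s'\|_\infty\le e^{2\eps M}$, and $\|f_s\|_{[r]}\le e^{2\eps M}$ for any fixed $r<\rho$. Hence there is a set $S\subset[0,1]$ of at most $2e^{2\eps M}$ points with $\sum_{s\in S}f_s^2\ge1/4$ on $[0,1]$.

Apply Proposition~\ref{key} to $f_s$ in degree $d_2$, with $\sqrt\beta=\rho^{-M_{d_2}}$, $r$ close to $\rho$ and $\theta$ close to $1$. We get $A_s\in V_{d_2}$ with
\[
|A_s|\le e^{3\eps M},\qquad \|A_s[x]-f_s\|_\infty\le e^{3\eps M}\rho^{-M_{d_2}}.
\]
Let $Q=\sum_{s\in S}A_sP_s\in V_{d-1}$. Then $|Q|\le e^{7\eps M}$ and $\|Q[x]\|_\infty\le e^{7\eps M}\rho^{-M_{d_1}}$. Moreover,
\[
(\partial_yQ)[x]=\sum_{s\in S}f_s^2+O\big(e^{8\eps M}\rho^{-M_{d_2}}\big)\ge\tfrac15 .
\]
The polynomial $Q$ has an antiderivative in $y$ of degree at most $d$, whose integrals against $\mu_g$ and $\mu_x$ agree. Taylor's formula therefore gives
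\[
0=\int_0^1\!\!\int_{x(t)}^{g(t)}Q(t,y)\,dy\,dt\ \ge\ -\|Q[x]\|_\infty\|v\|+\Big(\tfrac1{10}-e^{8\eps M}\|v\|_\infty\Big)\|v\|^2 .
\]
By~\eqref{rough} the bracket is at least $1/20$. Thus $\|v\|\le20e^{7\eps M}\rho^{-M_{d_1}}$. Now let $a$ and $\eps$ tend to $0$.
\end{proof}

The exceptional set in Theorem~\ref{main} is not empty. In the sense of category it is even large.

\begin{Proposition}\label{baire}
Let $n=q=1$ and $\xi^\circ=0$, and give the cube of coordinates the product topology. Let $\psi(d)\to\infty$. For all $x$ in a residual set, there are infinitely many $d$ for which some probability measure $\nu$ has the same moments as $\mu_x$ up to degree $d$ and satisfies $\int|y-x(t)|^2d\nu\ge e^{-d\psi(d)}$.
\end{Proposition}

\begin{proof}
Put $\eta=e^{-d\psi(d)/3}$. Let $O_d$ be the set of $x$ for which there is $y_0$ with
\[
|y_0-x(1)|>\eta,\qquad \eta\,|P(1,y_0)|<\int_0^1|P[x]|\,dt\quad\text{for all }0\ne P\in V_d .
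\]
This set is open, by compactness of the unit sphere of $V_d$. If $x\in O_d$, the Hahn--Banach theorem gives a function $\varphi$ with $|\varphi|\le1$ and $\eta P(1,y_0)=\int P[x]\varphi\,dt$ on $V_d$. Then $\nu=(1-\varphi)\mu_x+\eta\delta_{(1,y_0)}$ has the required properties. It remains to show that $\bigcup_{d\ge d_0}O_d$ is dense for each $d_0$.

Polynomials $p$ with all coordinates in $(-h,h)$ are dense. Fix one, of degree at most $m$ with $m\ge1$. Put $k=2md+1$, $a=\rho^{-2k}$, $x=p+aT_k(2t-1)$ and $y_0=p(1)-a$. For large $d$ the trajectory $x$ lies in the cube, and it tends to $p$ as $d\to\infty$. For $P\in V_d$ write
\[
P(t,p(t)+az)=\sum_{i\le d,\ j\le md}p_{ij}\,T_i(z)\,T_j(2t-1).
\]
Since $T_i\circ T_k=T_{ik}$ and $k>2md$, the Chebyshev coefficient of index $ik+j$ of $P[x]$ is $p_{ij}$ or $p_{ij}/2$. As $\deg P[x]\le Cd^2$, Nikolskii's inequality gives
\[
|P(1,y_0)|\le\sum|p_{ij}|\le Cd^C\int_0^1|P[x]|\,dt .
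\]
Also $|y_0-x(1)|=2a\ge e^{-Cd}$. Hence $x\in O_d$ for large $d$.
\end{proof}

\begin{Example}
The trajectory $x(t)=e^{-t}$, which is the example in~\cite{L}, can be treated directly by Hermite's classical construction. We have
\[
\frac{e^{-t}-e^{-s}}{t-s}=-\int_0^1e^{-s(1-z)}e^{-zt}\,dz .
\]
Interpolate $z\mapsto e^{-zt}$ at the nodes $i=0,\dots,d-1$, with multiplicities $d-i$. There are $N=M_{d-1}$ conditions, and the interpolant is a combination of the functions $t^je^{-it}$ with $i+j\le d-1$. For $z,t\in[0,1]$ the error is at most $d^N/N!$. Integrating in $z$ gives $G\in V_{d-1}$ with $\|P_s[x]\|_\infty\le d^N/N!$. Argue as for~\eqref{conc}, and let $\beta\to0$. Every measure $\nu$ on $[0,1]\times\R$ with the same moments as $\mu_x$ up to degree $2d$ then satisfies
\[
\Big(\int|y-e^{-t}|^2d\nu\Big)^{1/2}\le\sqrt{M_d}\,\frac{d^N}{N!}=\exp\Big(-\big(\tfrac12+o(1)\big)d^2\log d\Big).
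\]
For the Legendre--Fourier sum built from the same moments, the exponent is of order $d\log d$.
\end{Example}

\subsection{A more general case}

Now let $q\ge2$, so that the trajectory jumps at $\tau_1,\dots,\tau_{q-1}$. The definition of $\hat x$ uses neither these points nor their number.

\begin{Theorem}\label{jumps}
For almost every $x$ there are $C,c>0$ with the following property. Let $(d,\beta,\bH)$ be any data with $d\ge q$ with which $\mu_x$ is compatible, and put $\omega=\sqrt\beta+\exp(-d^{n+1})$.
\begin{enumerate}\itemsep=0pt
\item[$(a)$] If $s$ is at distance $\eta>0$ from the set of jump times, then
\[
|\hat x(s)-x(s)|\le C\big(d+\log\tfrac1\beta\big)\,\eta^{-3/2}\,\omega^{c\sqrt\eta}.
\]
\item[$(b)$] Every compatible $\nu$ whose marginal in $t$ is the Lebesgue measure satisfies
\[
\int|y-x(t)|\,d\nu\le C\sqrt{M_d}\;\omega^c .
\]
\end{enumerate}
\end{Theorem}

Part $(b)$ excludes no neighbourhood of the jumps. So the jump times are also determined with superexponential accuracy.

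\begin{proof}
By Lemma~\ref{runge} we may fix $r$ such that all radii in $(1,r]$ are admissible. For each such radius, the factor on the right of~\eqref{keyest} in degree $d-2$ is at most $C\omega^{\theta_1}$ for some $\theta_1>0$.

$(a)$ Let $u=(x_i(t)-x_i(s))/(t-s)$, and let $c_1=\min(1,r-1)$. On the piece containing $s$, the function $u$ is holomorphic and uniformly bounded on the ellipse of radius $r$. For any other piece, $\El_k(1+c_1\sqrt\eta)$ is at distance at least $\eta/2$ from $s$. Hence $|u_{kj}|\le C\eta^{-1}(1+c_1\sqrt\eta)^{-j}$, and
\[
\|\pi_Nu\|_{[r]}\le C\eta^{-1}r^N,\qquad \|u-\pi_Nu\|_\infty\le C\eta^{-3/2}(1+c_1\sqrt\eta)^{-N}.
\]
Let $N\ge0$ be the least integer with $r^N\ge\omega^{-\theta_1/2}$, and apply Proposition~\ref{key} to $\pi_Nu$. The resulting polynomial $P_s=y_i-x_i(s)-(t-s)G$ satisfies
\begin{equation}\label{away}
\|P_s\|_{\bH}\le C\eta^{-3/2}\omega^{c\sqrt\eta}.
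\end{equation}
Now use \eqref{point} and~\eqref{ongraph}, both of which hold for every $q$.

$(b)$ Let $x^k$ be the analytic continuation of the $k$th piece. The jumps are almost surely nonzero. Choose a polynomial $w\colon\R\to\R^n$ of degree less than $2q$ with
\[
w(\tau_k)=0,\qquad w'(\tau_k)=x^k(\tau_k)-x^{k+1}(\tau_k),\qquad 1\le k<q.
\]
Choose $r_1\in(1,r]$ so that each $\El_l(r_1)$ contains no $\tau_k$ other than $\tau_{l-1}$ and $\tau_l$. Then choose disjoint closed intervals $J_k$, centred at $\tau_k$, so short that:
\begin{itemize}\itemsep=0pt
\item $J_k$ lies in the interior of $\El_k(r_1)\cap\El_{k+1}(r_1)$ and misses the other ellipses;
\item on $J_k$, $|x^{k+1}-x^k|\ge c$ and $\langle x^{k+1}(t)-x^k(t),w(t)\rangle/(\tau_k-t)\ge c$.
\end{itemize}
For $s\in J_k$, let $\bar y(s,y)$ be the nearer to $y$ of $x^k(s)$ and $x^{k+1}(s)$, the first in case of a tie. For the other $s$, let $\bar y(s,y)=x(s)$. We claim that
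\begin{equation}\label{branch}
|y-\bar y(s,y)|\le C\omega^cK(s,y)^{1/2}.
\end{equation}
Outside the $J_k$ this follows from~\eqref{away}. For $s\in J_k$ and $1\le i,j\le n$, put
\[
R=\big(y_i-x_i^k(s)\big)\big(y_j-x_j^{k+1}(s)\big).
\]
Every piece of $R[x]/(t-s)$ is holomorphic on its ellipse $\El_l(r_1)$, with a bound independent of $s$. Proposition~\ref{key}, with a radius below $r_1$, gives $G\in V_{d-2}$ with $\|R-(t-s)G\|_{\bH}\le C\omega^c$. Hence
\[
|y-x^k(s)|\,|y-x^{k+1}(s)|\le C\omega^cK(s,y)^{1/2}.
\]
The larger factor on the left is bounded below, and \eqref{branch} follows. By~\eqref{trace},
\[
\int|y-\bar y|\,d\nu\le C\gamma,\qquad\text{where }\gamma=\sqrt{M_d}\,\omega^c.
\]

It remains to bound the mass of the set $Z=\{\bar y(t,y)\ne x(t)\}$, where the wrong branch is nearer. The polynomial $\langle y,w(t)\rangle$ has degree at most $2d$, so its integrals against $\nu$ and $\mu_x$ differ by at most $C\beta$. Since $\nu$ has Lebesgue marginal, this says that $|\int\langle y-x(t),w(t)\rangle\,d\nu|\le C\beta$. Therefore
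\[
\int\langle\bar y-x(t),w(t)\rangle\,d\nu\le C\gamma .
\]
The integrand vanishes outside $Z$. At a point of $Z$ with $t\in J_k$ it is at least $c|t-\tau_k|$. Using the marginal again, we get $\nu(Z)\le2q\eta+C\gamma/\eta$ for every $\eta>0$. So $\nu(Z)\le C\sqrt\gamma$, and $\int|y-x(t)|\,d\nu\le C(\gamma+\sqrt\gamma)$. This gives $(b)$, with a smaller $c$.
\end{proof}

By \eqref{branch} and~\eqref{ongraph}, a minimizer of $K(s,\cdot)$ is within $C(d+\log\frac1\beta)\omega^c$ of one of the two adjacent branches, even when $s$ is next to a jump. In this sense it shows no Gibbs overshoot, as was observed numerically in~\cite{M}.

\subsection{Discussion}

Consider a moment relaxation of an optimal control problem, as in~\cite{LHPT}, and suppose a bound $\beta$ on the error of its moment matrix is available. Theorem~\ref{main}$(a)$ then gives a test on finitely many approximate moments, of the kind asked for in~\cite{L}. By part $(b)$, for a typical analytic trajectory a degree of order $(\log\frac1\eps)^{1/(n+1)}$ suffices for accuracy $\eps$. The Legendre--Fourier series needs a degree of order $\log\frac1\eps$.

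The results also bear on the reduction to one coordinate at a time, which is used in \cite{L,M}. With infinitely many moments it loses nothing. With finitely many it loses a great deal. By Theorem~\ref{sharp}$(a)$, the moments of a single marginal $(t,y_i)$ cannot give more than $\exp(-Cd^2)$, whereas the joint moments give $\exp(-cd^{n+1})$.

These conclusions have limits. Accuracy $\eps$ requires moments accurate to about $\eps^2$, and we say nothing about how fast a given relaxation supplies them. The constants depend on $x$ and are not explicit. The solution of a particular control problem may also lie in the exceptional set.

Three questions remain open. The first is the exact constant in the exponent when $n\ge2$, or when all measures compete rather than Lipschitz trajectories. The second is whether every analytic trajectory is determined to within $\exp(-cd^2)$ for infinitely many $d$; Proposition~\ref{baire} does not exclude this. The third concerns maps of $m\ge2$ variables, such as transport maps. Counting moments suggests the exponent $d^{1+n/m}$, but Lemma~\ref{fill} is specific to one variable.

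\end{document}
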